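# BEYOND DYADIC TARGETS: EXACT COST, INSTABILITY, AND A TWO-THIRDS LAW FOR SCALAR CLASSIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of decision boundaries does not determine what a classifier costs to build. We study compositions of scalar piecewise-linear modules with bounded gain and a noisy threshold readout. Their minimum cost was known for $K=2^n$ equally spaced boundaries, excess risk below $1/8$, and one catalog of two module types. Under the same uniform noise, we determine it for every $K$, every risk level, every finite catalog, and every symmetric periodic confidence profile. The proof rests on a sharp joint bound in piece count and slope, valid for all symmetric unimodal noise. We then show that logarithmic dependence on $K$ is exceptional. Almost every small perturbation of the boundaries needs exactly $\lceil K/2\rceil$ two-piece modules at small risk. At any fixed risk $r\le1/160$, the hardest targets with at most $K$ boundaries need $K^{2/3}$ such modules, with upper and lower bounds matching up to logarithmic factors.

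## 1 INTRODUCTION

Composition creates decision regions quickly. A chain of $n$ tent maps crosses a threshold $2^n$ times, which underlies classical depth separations (Telgarsky, 2015). When the threshold is noisy, the score must also cross it steeply. *No Free Topology* (Anonymous, 2027) prices both requirements, charging $a$ for a two-piece module and $b\le a$ for an affine one, each with Lipschitz constant at most two. Its main result (Theorem 4 and Corollary 1 there) gives the minimum cost

$$a\log_2K+b\lceil\log_2(1/(2r))\rceil \tag{1}$$

for $K=2^n$ equally spaced boundaries and excess risk $0<r<1/8$.

That argument bounds pieces and slope separately, which suffices while the risk budget forces the full piece count. For irregular targets it never certifies more than $\lceil\log_2K\rceil$ two-piece modules. We ask *how the two resources trade against each other, and whether the logarithm survives irregular spacing*.

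**Contributions.** For equally spaced boundaries, pieces and slope enter the optimal risk through an exact product formula (Section 2). This gives the minimum cost in every finite catalog and contains Eq. (1) as a special case (Section 3). For irregular boundaries, we replace the logarithmic module count by $K/2+O(\log K)$ for almost every target at small risk, and by $K^{2/3+o(1)}$ in the worst case at fixed risk (Section 4).

## 2 PIECES, SLOPE, AND READOUT RISK

Inputs are uniform on $[0,1]$. A *target* is a step function $y:[0,1]\to\{-1,1\}$ with sign changes $0<t_1<\dots<t_K<1$, which divide the interval into *cells*. It is the Bayes label of a problem with confidence $w(x)=|2\mathbb P(Y=1\mid X=x)-1|$. Independent noise $Z$ is added to the final score $f$, giving excess risk

$$\mathcal E(f)=\int_0^1 w(x)\,\mathbb P\big(\operatorname{sgn}(f(x)+Z)\ne y(x)\big)\,dx,$$

where $\operatorname{sgn}0=1$. Scores and modules are continuous and piecewise affine (CPWL). The *standard model*, used in Eq. (1), has $w=1$ and $Z$ uniform on $[-1,1]$.

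**Regular targets.** The target $y_K$ has boundaries $t_j=(j-\tfrac12)/K$ and equals $-1$ near zero. We allow any confidence of the form $w(x)=\omega(K\min_j|x-t_j|)$, with $\omega:[0,\tfrac12]\to[0,1]$ measurable. Let $Z$ have an even density $p$ that is nonincreasing on $[0,\infty)$. Define

$$\psi(z)=\mathbb E\operatorname{sgn}(z+Z),\qquad \bar w=\int_0^1w,\qquad \gamma(g)=2\int_0^{1/2}\omega(u)\psi(gu)\,du,$$

and

$$\mathcal R_K(P,G)=\frac12\left[\bar w-\min\Big\{1,\frac PK\Big\}\,\gamma\Big(\frac GK\Big)\right]. \tag{2}$$

**Theorem 1 (Exact piece-slope frontier).** *Let $K,P\ge1$ be integers and $G>0$. On $y_K$, every $G$-Lipschitz CPWL score with at most $P$ pieces satisfies $\mathcal E(f)\ge\mathcal R_K(P,G)$. Equality is attained if the noise is uniform or if $P\ge K$.*

One affine piece can earn no more than the correlation available at one boundary, even when it stretches across many cells. The bound makes no assumption about how the score is computed.

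## 3 EXACT COST OF REGULAR TARGETS

A *catalog* is a finite list of module types. Type $i$ costs $c_i>0$ and allows every scalar CPWL map with at most $B_i$ pieces and Lipschitz constant at most $A_i>0$. Translations and sign reversal are free. Write $C(y,r)$ for the least cost of a composition with $\mathcal E(f)\le r$, with $\min\varnothing=\infty$.

The *binary catalog* of Eq. (1) has $(B,A,c)=(2,2,a)$ and $(1,2,b)$, where $a\ge b>0$. We call its two types *folds* and *gains*. A fold is allowed to be monotone.

**Theorem 2 (Exact cost in every catalog).** *Under uniform noise, for every catalog, every profile $\omega$, every $K\ge1$, and every $r>0$,*

$$C(y_K,r)=\min\Big\{\sum_i n_ic_i:\ n_i\in\mathbb Z_{\ge0},\ \ \mathcal R_K\Big(\prod_iB_i^{n_i},\prod_iA_i^{n_i}\Big)\le r\Big\}. \tag{3}$$

*For any other noise law allowed in Section 2, the right side is a lower bound. It is exact whenever some minimizer has $\prod_iB_i^{n_i}\ge K$, and in the binary catalog it is always within $a$ of the cost.*

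**The binary catalog at all risks.** In the standard model, $\gamma(g)=g/4$ for $g\le2$ and $\gamma(g)=1-1/g$ for $g\ge2$.

**Corollary 1 (All boundary counts and all risks).** *Use the standard model and binary catalog. Let $K\ge2$, $n=\lceil\log_2K\rceil$, $0<r<1/2$, and $v_k=(1-2r)\max\{1,2^{-k}K\}$. Then*

$$C(y_K,r)=\min_{0\le k\le n:\ v_k<1}\Big\{ak+b\big(\lceil\log_2(K\gamma^{-1}(v_k))\rceil-k\big)_+\Big\}. \tag{4}$$

*In particular, for $r\le\frac12(1-2^{n-1}/K)$,*

$$C(y_K,r)=(a-b)\lceil\log_2K\rceil+b\lceil\log_2(K/(2r))\rceil. \tag{5}$$

For dyadic $K$, Eq. (1) therefore holds up to $r=1/4$. This endpoint is sharp: for each $r\in(1/4,1/2)$, the choice $k=n-1$ is feasible and is cheaper once $a/b$ is large.

## 4 IRREGULAR TARGETS AND THE NUMBER OF FOLDS

We now use the standard model and binary catalog. Let $F(y,r)$ be the least number of folds in a composition with risk at most $r$, so that $C\ge aF$. Rescaling intermediate coordinates turns any two-piece map into a fold, and gains supply the remaining scale. When counting folds, we may thus use arbitrary two-piece maps and free affine maps.

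**Small risk.** The logarithmic structural term in Eq. (5) is destroyed by arbitrarily small perturbations.

**Theorem 3 (Generic cost at small risk).** *Let $y$ have boundaries $t=(t_1,\dots,t_K)$, $K\ge2$, and put $L=\log_2(K/(2r))$. Each statement holds for all $r$ below a positive threshold that may depend on $t$ and $\epsilon$, but not on $a,b$.*

*(i) Every target satisfies $F(y,r)\le K/2+\log_2K+4$ and*

$$(a-b)F(y,r)\ \le\ C(y,r)-b\lceil L\rceil\ \le\ 2(a-b)(K-1).$$

*(ii) There is a nonzero polynomial $\Pi_K$, depending only on $K$, such that $\Pi_K(t)\ne0$ implies $F(y,r)\ge\lceil K/2\rceil$.*

*(iii) For every $\epsilon>0$, the regular boundary vector has a neighborhood in which every $t$ with $\Pi_K(t)\neq0$ satisfies $F(y,r)=\lceil K/2\rceil$ and*

$$b\lceil L\rceil\ \le\ C(y,r)-(a-b)\lceil K/2\rceil\ \le\ b\lceil L+\epsilon\rceil. \tag{6}$$

When $a=b$, part (i) gives the exact small-risk cost of every target. For general prices, Eq. (6) is exact whenever its two outer ceilings agree.

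**Fixed risk.** A fixed error allowance lets the score displace its boundaries, so a dimension count no longer applies. The required number of folds nevertheless remains polynomial.

**Theorem 4 (Two-thirds law).** *There are absolute constants $c_0,C_0>0$ with the following properties.*

*(i) Give the $K$ equal subintervals of $[0,1]$ independent uniform signs. With probability $1-O(K^{-2})$, the resulting target satisfies*

$$F(y,r)\ge c_0(K/\log K)^{2/3}\qquad\text{for all }0<r\le1/160.$$

*(ii) For $K\ge2$ and $0<r<1/2$, every target with at most $K$ boundaries satisfies*

$$F(y,r)\le C_0\big(K\log(K/r)\big)^{2/3}.$$

The lower bound shows that the long, accurately classified pieces at each layer form a forest. The upper bound stores $m^2$ input blocks in $m$ groups at separated scales. It then removes one cell from every block using $O(m\log(K/r))$ folds.

Anonymous (2027) also considers a catalog in which one unrestricted gain costs $b$. The cost there lies between $aF$ and $aF+b$, so Theorem 4 determines its worst-case value at fixed $r\le1/160$ as $aK^{2/3+o(1)}$.

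## 5 CONCLUSION

Piece count and slope account for the entire cost of an equally spaced target under uniform noise. Irregular targets also require modules that record where the boundaries lie. Generically, each fold can place about two boundaries to arbitrary precision. At fixed small risk, $N$ folds can handle every target with about $N^{3/2}$ boundaries, and the exponent cannot be increased.

## REFERENCES

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the AMS*, 6:170–176, 1955.

Anonymous. No free topology: Margin, slope, and architectural cost in deep classifiers. Submission to ICLR, 2027.

E. M. Arkin et al. When can you fold a map? *Computational Geometry*, 29:23–46, 2004.

P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10:2159–2173, 1998.

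Y. Cai. Achieve the minimum width of neural networks for universal approximation. In *ICLR*, 2023. arXiv:2209.11395.

V. Chatziafratis, S. G. Nagarajan, and I. Panageas. Better depth-width trade-offs for neural networks through the lens of dynamical systems. In *ICML*, 2020. arXiv:2003.00777.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

F. Hofbauer. On intrinsic ergodicity of piecewise monotonic transformations with positive entropy. *Israel Journal of Mathematics*, 34:213–237, 1979.

D. Kempa and N. Prezza. At the roots of dictionary compression: String attractors. In *STOC*, 2018. arXiv:1710.10964.

T. S. Motzkin. Evaluation of polynomials. *Bulletin of the AMS*, 61:163, 1955.

D. Rochau, R. Chan, and H. Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024.

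M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *COLT*, 2018. arXiv:1802.03620.

## GUIDE TO THE APPENDIX

Proofs appear in the order of the statements. Auxiliary notation is local to each subsection.

| Section | Contents |
|---|---|
| A | Regular targets (Theorems 1 and 2, Corollary 1) |
| B | Irregular targets at small risk (Theorem 3) |
| C | The two-thirds law (Theorem 4) |
| D–E | Earlier work and limitations |

## A PROOFS FOR REGULAR TARGETS

### A.1 The piece-slope frontier

Let $S_{P,d}:\mathbb R\to\mathbb R$ be the continuous zigzag with $S_{P,d}(0)=0$ whose slope starts at $+1$ and changes sign exactly at $d,2d,\dots,(P-1)d$.

*Proof of Theorem 1.* Rescale the input to $[0,K]$, so that the boundaries are the half-integers and the slope bound is $g=G/K$. Then

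$$\mathcal E(f)=\tfrac12(\bar w-I/K),\qquad I=\int_0^Kwy\,\psi(f).$$

We show that $I\le K\gamma(g)$ and $I\le P\gamma(g)$.

*One contribution per boundary.* Among intervals of a given length, the centered one has the largest noise probability. At a boundary $t$, this gives

$$|\psi(f(t+u))-\psi(f(t-u))|\le2\,\mathbb P(|Z|\le gu)=2\psi(gu).$$

Multiply by $\omega(u)$, integrate over $0<u<1/2$, and sum over boundaries to get $I\le K\gamma(g)$.

*One contribution per piece.* Put $W(x)=-\int_0^xwy$. Let $H(u)=\int_{|u|}^{1/2}\omega$ for $|u|\le1/2$, and $H(u)=0$ otherwise. On consecutive unit intervals, $W$ consists of translates of $H$ with alternating signs. In particular, $W$ vanishes at the integers, and integration by parts gives $I=\int_0^KW\,(\psi\circ f)'$.

Every interval $J\subset[0,K]$ of length at most $\ell$ satisfies

$$\Big|\int_JW\Big|\le\int_{-\ell/2}^{\ell/2}H. \tag{7}$$

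For $\ell\ge1$, this holds because $\int_0^xW$ stays in $[0,\int H]$. For $\ell<1$, the interval meets at most two humps, and these have opposite signs. Each contributes at most the right side in absolute value, since $H$ is even and nonincreasing in $|u|$.

Consider a piece $e$ of slope $s\ne0$. On it, $(\psi\circ f)'=2s\,p(f)$ has constant sign. Each superlevel set of its absolute value in $e$ is an interval, no longer than the corresponding centered superlevel set of $u\mapsto2|s|p(su)$. Integrating Eq. (7) over the levels, and then integrating by parts, yields

$$\Big|\int_eW\,(\psi\circ f)'\Big|\le\int H(u)\,2|s|p(su)\,du=\gamma(|s|)\le\gamma(g).$$

Constant pieces contribute zero. Hence $I\le P\gamma(g)$.

*Attainment.* Take $f=g(S_{P,1}-\tfrac12)$. Each of the first $\min\{P,K\}$ unit intervals contributes $\gamma(g)$, which settles $P\ge K$.

Suppose $P<K$ and the noise is uniform, normalized to $[-1,1]$. If $g\ge2$, then $\psi(f)$ is constant on $[P,K]$. That interval contributes zero because $\int_P^Kwy=0$.

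If $g<2$, add $\pm(1-g/2)$ to $f$, using the sign of its last slope. On $[0,P]$ the score stays in $[-1,1]$, where $\psi$ is the identity. The contribution of $[0,P]$ is unchanged because $\int_0^Pwy=0$. On $[P,K]$, the function $\psi(f)$ is again constant. ∎

### A.2 Catalog costs

*Proof of Theorem 2.* Piece counts and Lipschitz constants are submultiplicative under composition. Theorem 1 therefore gives the lower bound.

For the upper bound, comparison of turning points shows that, on all of $\mathbb R$,

$$S_{Q,d}\circ S_{B,Qd}=S_{BQ,d}. \tag{8}$$

List the modules of a minimizer, with repetitions, as $1,\dots,N$. Put $G_i=A_1\cdots A_i$, $G_0=1$, and $d_i=B_{i+1}\cdots B_N/K$. The map $z\mapsto G_iS_{B_i,d_i}(z/G_{i-1})$ is an admissible $i$th module. By Eq. (8), the composition is $G_NS_{P,1/K}$ with $P=\prod_iB_i$. A free translation gives the extremal score of Theorem 1.

For other noise laws with $P<K$, center the zigzag and precede it by the fold $x\mapsto\min\{x,P/K\}$. The score is then constant on $[P/K,1]$ and has risk $\mathcal R_K(P,G_N)$. ∎

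*Proof of Corollary 1.* With $k$ folds and $m$ gains, the constraint in Eq. (3) reads $\gamma(2^{k+m}/K)\ge v_k$. It can be met exactly when $v_k<1$, and the least $m$ is the one in Eq. (4). Folds beyond the $n$th can be replaced by gains at no greater cost.

If $r\le\frac12(1-2^{n-1}/K)$, then $v_k\ge1$ for $k<n$. Also $r\le1/4$, so $\gamma^{-1}(v_n)=1/(2r)$ and $K/(2r)\ge2^n$. This proves Eq. (5). ∎

## B PROOFS FOR IRREGULAR TARGETS AT SMALL RISK

### B.1 Amplification and monotone maps

**Lemma 1 (Amplification).** *Let $h$ be a composition of $n$ two-piece maps whose Lipschitz constants have product $M>0$. Suppose its zeros in $[0,1]$ are exactly the $t_j$ and its sign elsewhere is $y$. Suppose also that it is affine near each $t_j$, with slope magnitude at least $2^{-\epsilon}M$, where $\epsilon\ge0$. For all small $r$, risk at most $r$ is attained with $n$ folds at cost $(a-b)n+b\lceil L+\epsilon\rceil$.*

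*Proof.* Let $D=\lceil L+\epsilon\rceil$, which exceeds $n$ for small $r$. After rescaling intermediate coordinates, $2^Dh/M$ uses $n$ folds and $D-n$ gains. For large $D$, its magnitude exceeds one outside the affine neighborhoods of the zeros. A zero of slope magnitude $s$ contributes $\int\frac12(1-s|u|)_+\,du=1/(2s)$ to the risk. The total is at most $K2^{\epsilon-D-1}\le r$. ∎

**Lemma 2 (Monotone maps).** *A strictly increasing CPWL map of $\mathbb R$ with $n$ breakpoints is a composition of $n$ two-piece maps and an affine map.*

*Proof.* Let $q$ be an increasing two-piece bijection sharing one breakpoint with the given map $h$ and having the same slope ratio there. Then $h\circ q^{-1}$ has one fewer breakpoint, and induction applies. ∎

### B.2 Bounds for every target

Let $\rho$ be half the shortest cell length. Let $y^{(j)}$ be the step function on $\mathbb R$ that changes sign exactly at $t_j,\dots,t_K$, vanishes at those points, and agrees with $y$ just to the right of $t_K$.

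*Proof of Theorem 3(i).* Let $f$ be $G$-Lipschitz. For $0<u<\rho$ and a common value of $Z$, the predictions at $t_j\pm u$ differ with probability at most $Gu$. Their labels are opposite, so their error probabilities sum to at least $(1-Gu)_+$. Integration gives

$$\mathcal E(f)\ge\tfrac K2\min\{\rho,1/G\}.$$

For $r<K\rho/2$, feasibility forces $G\ge K/(2r)$, and hence at least $\lceil L\rceil$ modules. The cost is $b$ per module plus $a-b$ per fold, which proves the lower bound.

For the upper bound on cost, put $c=(t_j+t_{j+1})/2$ and

$$q_j(z)=c+\big|\max\{z,t_j-\rho\}-c\big|.$$

This uses two 1-Lipschitz two-piece maps. It satisfies $y^{(j+1)}\circ q_j=y^{(j)}$ and has slope $\pm1$ near each of $t_j,\dots,t_K$. Apply Lemma 1 with $\epsilon=0$ to $\pm(q_{K-1}\circ\dots\circ q_1-t_K)$.

It remains to bound $F$. Put $K'=2\lceil K/2\rceil$, adding $t_{K'}=2$ if $K$ is odd. For $\Lambda>1$, define $v_1=-1/2<v_2<\dots<v_{K'}$ by the periodic sequence of gaps $1,\Lambda,\Lambda^2,\Lambda,1,\Lambda,\Lambda^2,\dots$. Let $\sigma_i=(v_{i+1}-v_i)/(t_{i+1}-t_i)$. For large $\Lambda$, every $\sigma_{2l}$ lies strictly between $\sigma_{2l-1}$ and $\sigma_{2l+1}$.

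Draw line $l$ through $(t_{2l-1},v_{2l-1})$ and $(t_{2l},v_{2l})$. Line $l+1$ minus line $l$ has the sign of $\sigma_{2l}-\sigma_{2l+1}$ at $t_{2l}$, and the sign of $\sigma_{2l}-\sigma_{2l-1}$ at $t_{2l+1}$. These signs are opposite, so the lines meet between the two points. They therefore form an increasing CPWL map sending each $t_j$ to $v_j$. By Lemma 2 it takes at most $K'/2-1$ folds.

Set $d=\frac12+\Lambda+\frac12\Lambda^2$. The $v_j$ are consecutive solutions of

$$\operatorname{dist}(z,2d\mathbb Z)\in\{\tfrac12,\tfrac12+\Lambda\}.$$

Two folds clip to $[v_1-\frac12,v_{K'}+\frac12]$, which contains no other solution. On this interval the distance function is a zigzag with at most $K'/2+1\le K$ branches. By Eq. (8) it takes at most $\lceil\log_2K\rceil$ folds. One last fold changes sign at $\frac12$ and $\frac12+\Lambda$.

Up to a sign reversal, the resulting score has sign $y$ off the boundaries. Amplification drives its risk to zero, and it uses at most $K/2+\log_2K+4$ folds. ∎

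### B.3 The generic lower bound

*Proof of Theorem 3(ii).* Put $n=\lceil K/2\rceil-1$, so that $2n<K$. Suppose $n$ folds suffice for arbitrarily small $r$. Risk is continuous under uniform perturbation of the score, so we may make all slopes nonzero while keeping risk at most $2r$.

By averaging, some $z$ makes $\operatorname{sgn}(f+z)$ differ from $y$ on measure at most $2r$. If $3r<\rho$, then $f+z$ has a zero $x_j$ within $3r$ of each $t_j$. Otherwise it would err on a whole interval of length $3r$.

For $K=2$, the score is affine and $x_1=x_2$, so we take $\Pi_2=X_1-X_2$. Now let $n\ge1$. Moving affine factors into later modules, write each of the first $n-1$ maps as

$$v\mapsto\begin{cases}v-c_i,&v\ge c_i,\\ \theta_i(v-c_i),&v\le c_i,\end{cases}\qquad\theta_i\ne0.$$

The last map takes the value $-z$ at no more than two points $\xi_1,\xi_2$. Each $x_j$ is obtained from one of these by applying inverse branches $v\mapsto c_i+v$ or $v\mapsto c_i+v/\theta_i$. It is thus the value of one of finitely many fixed Laurent polynomials in the $2n$ variables $(c_i,\theta_i,\xi_1,\xi_2)$.

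Any $K>2n$ rational functions of $2n$ variables satisfy a nonzero polynomial relation. Choose one for each ordered $K$-tuple from this finite family, and let $\Pi_K$ be their product. In all cases $\Pi_K(x_1,\dots,x_K)=0$. Letting $r\to0$ gives $\Pi_K(t)=0$. ∎

### B.4 Attainment near regular targets

*Proof of Theorem 3(iii).* Parts (i) and (ii) give the lower bounds. For the upper bound, we remove boundaries from the left. Suppose $t_j,\dots,t_K$ remain, and choose a decreasing affine map $T$ as follows.

- If at least four remain, require $T(t_j)=t_{j+3}$ and $T(t_{j+1})=t_{j+2}$, and set $j'=j+2$.
- If two or three remain, let $T$ exchange $t_j$ and $t_{j+1}$, and set $j'=j+1$.

Apply $q(z)=\max\{z,T(z)\}$. The current range lies in $[\alpha,\infty)$, where $\alpha$ is zero initially and is afterward the fixed point of the previous $T$. On that range, $y^{(j')}\circ q=y^{(j)}$ provided no boundary lies in $(T(t_j),T(\alpha)]$.

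For the regular target, every $T$ has slope $-1$ and $T(\alpha)=T(t_j)+1/(2K)$. The condition therefore holds with slack, and it persists for nearby $t$.

After $\lceil K/2\rceil$ steps only $t_K$ remains, and we finish with $\pm(z-t_K)$. No breakpoint is a remaining boundary, so the composition is affine near every $t_j$. All slope magnitudes tend to one as $t$ approaches the regular vector. Lemma 1 applies with the given $\epsilon$ in a sufficiently small neighborhood. ∎

## C PROOFS FOR THE TWO-THIRDS LAW

### C.1 A lower bound from a forest of pieces

Put $\ell=800(\ln K)/K$, and take $K$ large enough that $\ell\le1$. The *density* of a set in an interval is the fraction of the interval it occupies.

**Lemma 3 (Random labels have no affine repeats).** *With probability $1-O(K^{-2})$, the random target of Theorem 4(i) has the following properties on every interval $I\subset[0,1]$ of length at least $\ell/4$.*

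*(a) Each label has density at least $1/4$ in $I$.*

*(b) If $T$ maps $I$ affinely onto a nondegenerate interval $I'\subset[0,1]$ whose interior is disjoint from that of $I$, then $\{y\ne y\circ T\}$ has density at least $1/4$ in $I$.*

*Proof.* Write $s_i$ for the sign on $[i/K,(i+1)/K]$. The grid intervals contained in $I$ form an index range of size

$$N\ge K|I|-2\ge\tfrac34K|I|\ge150\ln K.$$

For almost every $\theta\in(0,1)$, the point $T((i+\theta)/K)$ lies in a grid interval whose index $j_i$ is outside this range. The indices have the form $j_i=\lfloor\alpha i+\beta\rfloor$.

There are at most $K^2$ ranges. For each, the sequence $(j_i)$ is determined by the position of $(\alpha,\beta)$ relative to the $O(K^2)$ lines $\alpha i+\beta=j$. This leaves $O(K^4)$ sequences per range.

Fix a range and a sequence avoiding it. Conditional on the signs outside the range, the products $s_is_{j_i}$ are independent uniform signs. By Hoeffding's inequality, fewer than $N/3$ are negative with probability at most $e^{-N/18}\le K^{-8}$. The same estimate applies to the number of occurrences of either label.

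A union bound excludes all these events with probability $1-O(K^{-2})$. Since $N/(3K)\ge|I|/4$, part (a) follows. Integration over $\theta$ gives (b). ∎

*Proof of Theorem 4(i).* Fix a target satisfying Lemma 3 and a score with $F$ folds and risk at most $1/160$. By averaging, choose $z$ such that the error set $\Omega=\{\operatorname{sgn}(f+z)\ne y\}$ has measure at most $1/160$.

Put $n=F+2$ and write $f=g_n\circ\dots\circ g_1$, where each $g_k$ is affine on both sides of a point $c_k$. We may take $g_n$ to be the identity, with $c_n=-z$. Let $f_k=g_k\circ\dots\circ g_1$, and let $f_0$ be the identity.

*Step 1: pieces and dates.* Start with $\mathcal P_0=\{[0,1]\}$, and give its endpoints the *dates* $-1$ and $0$. To form $\mathcal P_k$, cut each $e\in\mathcal P_{k-1}$ for which $c_k$ is interior to $f_{k-1}(e)$. The cut is made at the preimage of $c_k$ and receives date $k$. Pieces are closed intervals.

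The map $f_k$ is affine on each piece of $\mathcal P_k$. Points with the same date $u\le k$ have the same image under $f_k$. The prediction is constant on the interior of each piece of $\mathcal P_n$.

Put $\delta=1/40$. Call a point *good* if $\Omega$ has density at most $\delta$ in every subinterval of $[0,1]$ containing it. The one-dimensional maximal inequality bounds the measure of the other points by $2|\Omega|/\delta\le1/2$. Call an interval *clean* if it contains a good point, and *long* if its length is at least $\ell$. Lemma 3 has two consequences.

- **(A)** The prediction is not constant on the interior of a long clean interval. In particular, no $f_k$ is constant there.
- **(B)** Suppose $f_k$ maps two intervals with disjoint interiors affinely onto the same nondegenerate interval, and one of them has length at least $\ell/4$. Then $\Omega$ cannot have density at most $4\delta$ in both.

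For (B), corresponding points receive equal predictions, while their labels differ on a fraction at least $1/4>8\delta$.

*Step 2: long clean pieces form a forest.* Fix $k<n$. Form a multigraph on the dates $-1,\dots,k$, with one edge for each long clean piece of $\mathcal P_k$, joining the dates of its endpoints. By (A), there are no loops.

Suppose there is a cycle, possibly of length two. Choose a piece $e$ on it whose image $J=f_k(e)$ is longest. The other images on the cycle have a connected union containing both endpoints of $J$, so they cover $J$.

Suppose one of them, $J'$, has $|J\cap J'|\ge|J|/4$. The preimages of $J\cap J'$ then occupy at least a quarter of each of the two pieces. Both have error density at most $4\delta$, contradicting (B).

Otherwise, each of the other images that meets the middle half of $J$ is contained in $J$. A minimal subcover of the middle half splits into two families, each with disjoint interiors. One family has total length at least $|J|/4$. By averaging, some member $J'$ has a preimage in $e$ of error density at most $4\delta$. But $J'$ is also the image of an entire long clean piece, again contradicting (B).

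The graph is therefore a forest. Thus $\mathcal P_k$ has at most $k+1\le n$ long clean pieces.

*Step 3: terminal pieces.* Call a piece *terminal* if it is not long but was created by cutting a long piece, its *parent*. Terminal pieces have disjoint interiors. By (A), every good point lies in one. The clean terminal pieces consequently have total length at least $1/2$.

A terminal piece has *type* $(u,k)$ if its endpoint dates are $u<k$. We claim that the clean terminal pieces of any one type have total length at most $4\ell/3$.

Let $e,e'$ be two of them, with $|e|\ge|e'|$. Their parents are distinct, since a common parent would be a loop in Step 2. Extend $e$ and $e'$ from their older endpoints to intervals $W,W'$ of length $\ell$ inside their parents. These intervals are clean and have disjoint interiors.

The map $f_{k-1}$ is affine on $W$ and $W'$. It sends both $e$ and $e'$ onto the interval from the image of date $u$ to $c_k$. Hence $f_{k-1}(W)$ is a subinterval of $f_{k-1}(W')$ of relative length $|e'|/|e|$. By (B), this ratio is less than $1/4$. The lengths within a type therefore decrease geometrically, which proves the claim.

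*Step 4: counting by age.* Put $s=\lceil\sqrt n\rceil$. At most $ns$ types have $k-u\le s$. Their clean terminal pieces have total length at most $4\ell ns/3$.

Now take a clean terminal piece with $k-u>s$. Its older endpoint, together with the side on which the piece lies, is an end of a long clean piece of $\mathcal P_j$ whenever $\max\{u,0\}\le j<k$. There are at least $s$ such $j$. Distinct terminal pieces give distinct ends.

By Step 2, the long clean pieces of $\mathcal P_0,\dots,\mathcal P_{n-1}$ have at most $2n^2$ ends in total, counted once per layer. There are thus at most $2n^2/s$ clean terminal pieces with $k-u>s$. Combining the two cases,

$$\frac12\le\ell\Big(\frac{4ns}3+\frac{2n^2}s\Big)\le5\ell n^{3/2}.$$

Hence $F+2\ge(10\ell)^{-2/3}$, as required. ∎

### C.2 An upper bound from parallel cuts

We use arbitrary two-piece maps and free affine maps, as permitted in Section 4.

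**Lemma 4 (Placement).** *Given disjoint compact intervals $J_1<\dots<J_k$ and nonconstant affine maps $T_i$, a composition with $O(k)$ folds agrees with $T_i$ on $J_i$ for every $i$.*

*Proof.* Choose $M$ with $|T_i|<M$ on every $J_i$. By Eq. (8), a zigzag $S$ between $-M$ and $M$ with at least $2k$ branches takes $\lceil\log_2(2k)\rceil$ folds. From branches $2i-1$ and $2i$, choose the one oriented like $T_i$. Its inverse composed with $T_i$ is increasing on $J_i$, and the images of these $k$ maps are disjoint and ordered. They extend to a strictly increasing CPWL map $h$ with at most $2k$ breakpoints. Apply Lemma 2 and take $S\circ h$. ∎

A *switch* is a partial map given by two nonconstant affine formulas on two disjoint closed intervals, possibly unbounded. By Lemma 4, it takes $O(1)$ folds on any bounded subset of its domain. All sets transported below are bounded.

Fix $m=2^\nu$ and $\eta=2^{-q}\le1/8$. Let $\Delta(z)=1-|1-2z|$ on $\mathbb R$, and put

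$$V=\{v\in[\eta,1]:\ \eta\le\Delta^{\circ q}(v)\le1-\eta\}.$$

Since $\Delta$ preserves Lebesgue measure on $[0,1]$, we have $|[0,1]\setminus V|\le3\eta$.

**Lemma 5 (Routing across scales).** *For $0<\lambda<\eta$, there are a partial map $\Psi$, a compact interval $\mathcal B$, and $\rho>0$ with the following properties. The map is composed of $2\nu$ switches, $q$ folds, and affine maps.*

*(a) $\Psi$ is increasing and affine on $(-\infty,0]$, and $\mathcal B\subset(\Psi(0),0)$.*

*(b) $\Psi(\lambda^jV)\subset\mathcal B$ for $0\le j<m$.*

*(c) For $0\le j<m$ and every closed interval $I\subset[\eta,1]$ of length $3\eta$, there is $\zeta$ such that $[\zeta-\rho,\zeta+\rho]\subset\lambda^jI$ and $\Psi(z)=z-\zeta$ on $[\zeta-\rho,\zeta+\rho]$.*

*Proof.* For $h=m/2,m/4,\dots,1$, define the switches

$$D_h(z)=\begin{cases}\lambda^{-h}z,&z\le\lambda^h,\\ z,&\eta\lambda^{h-1}\le z\le1,\end{cases}\qquad E_h(z)=\begin{cases}3\lambda^{-h}z,&z\le\lambda^h/3,\\ 3z-2,&2/3\le z\le1.\end{cases}$$

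Let $D$ and $E$ be their respective compositions, applied in that order. Both are increasing and linear on $(-\infty,0]$.

The $D_h$ remove the binary digits of $j$ in turn, so $D(\lambda^jv)=v$ for $v\in[\eta,1]$ and $0\le j<m$. Each branch of $E_h$ maps a subinterval of $[0,1]$ onto $[0,1]$. Choose the second branch exactly at the binary digits of $j$. This gives an interval $U_j\subset[0,1]$ that $E$ maps affinely onto $[0,1]$, with slope $3^\nu\lambda^{j+1-m}$.

Set $\kappa=3^\nu\eta^{-2}\lambda^{1-m}$ and

$$\Psi(z)=\frac1\kappa\left[E\Big(\frac{\Delta^{\circ q}(D(z))-1+\eta}{\eta}\Big)-\frac12\right].$$

Where $\Delta^{\circ q}(D(z))\le1-\eta$, this equals $T(\Delta^{\circ q}(D(z)))$ for one increasing affine map $T$ with $T(1-\eta)<0$. Taking $\mathcal B=T([\eta,1-\eta])$ proves (a) and (b).

An interval $I$ as in (c) contains a full increasing branch of $\Delta^{\circ q}$. On part of $\lambda^j$ times that branch, the argument of $E$ runs through $U_j$. There $\Psi$ is affine, has an interior zero, and has slope

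$$\kappa^{-1}\cdot3^\nu\lambda^{j+1-m}\cdot\eta^{-2}\cdot\lambda^{-j}=1.$$

There are finitely many choices of $j$ and branch, so one $\rho$ serves for all. ∎

**Configurations.** Consider $m^2$ input blocks indexed by $0\le i,j<m$, each with a cursor. Apart from a discarded set, points before the cursor are *finished* and have been assigned a label. The remaining points are *pending*, and their distance from the cursor is denoted by $u\in[0,1]$.

The current composition is a *configuration of ratio $\mu$* if there are nonconstant affine maps $T_0,\dots,T_{m-1}$ and compact intervals $J_+,J_-$ such that:

- the $m+2$ intervals $T_j([0,1])$ and $J_\pm$ are pairwise disjoint;
- a pending point of block $(i,j)$ is sent to $T_j(\mu^iu)$;
- a finished point with assigned label $\sigma$ is sent into $J_\sigma$.

**Lemma 6 (Advancing every cursor).** *For each $\lambda\in(0,\eta)$ there is $\mu\in(0,\eta)$ with the following property. Given a configuration of ratio $\mu$, a label $\sigma$, and numbers $d_{ij}\in[0,1/2]$, a further $O(m(\nu+q))$ folds produce a configuration of ratio $\lambda$ with the block indices transposed. Cursor $(i,j)$ advances by some $e_{ij}\in[d_{ij}+\eta,d_{ij}+4\eta]$. The points it passes are assigned label $\sigma$, except for a discarded set of measure at most $3\eta$ per block.*

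*Proof.* Apply Lemma 5. Choose $\mu<\min\{\eta,\rho\}$ so small that $\mathcal B/\mu\subset(-\infty,-3)$, and put $\Phi=\Psi/\mu$. This choice does not depend on the configuration or on the $d_{ij}$.

Let $\zeta_{ij}$ be supplied by Lemma 5(c) for $j$ and $I=[d_{ij}+\eta,d_{ij}+4\eta]$. Define, backward in $i$,

$$e_{mj}=0,\qquad e_{ij}=\lambda^{-j}\zeta_{ij}+\mu e_{i+1,j}.$$

Inductively $|\lambda^je_{ij}-\zeta_{ij}|\le\mu<\rho$, so $e_{ij}\in I\subset[0,1]$.

Use Lemma 4 to send $T_j(v)$ to $\lambda^j(e_{0j}-v)$ for $v\in[0,1]$, and to place $J_\pm$ disjointly in $[-3,-2]$. Then apply $\Phi$ exactly $m$ times. For $k<i$,

$$\lambda^j(e_{kj}-\mu^{i-k}u)=\zeta_{kj}+\mu\lambda^j(e_{k+1,j}-\mu^{i-k-1}u).$$

This point is within $\mu$ of $\zeta_{kj}$, so $\Phi$ sends it to $\lambda^j(e_{k+1,j}-\mu^{i-k-1}u)$. After $i$ applications, a pending point of block $(i,j)$ is therefore at $\lambda^j(e_{ij}-u)$. There are three cases.

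1. If $u'=u-e_{ij}\ge0$, the point remains pending and ends at $T_i'(\lambda^ju')$, where $T_i'(v)=\Phi^{\circ(m-i)}(-v)$ for $v\in[0,1]$.
2. If $e_{ij}-u\in V$, the point is finished and ends in $\Phi^{\circ(m-i-1)}(\mathcal B/\mu)$.
3. Otherwise it is discarded. Such points have measure at most $3\eta$ in each block.

On $(-\infty,0]$, the map $\Phi$ is increasing and affine. The intervals $\mathcal B/\mu$ and $[-3,0]$ are disjoint subsets of $(\Phi(0),0]$, so all their iterated images are pairwise disjoint. Thus each $T_i'$ is affine. The $m$ pending intervals, the $m$ newly finished intervals, and the images of $J_\pm$ are pairwise disjoint. One more use of Lemma 4 merges the newly finished intervals into the image of $J_\sigma$ and fixes the rest.

The two placements take $O(m)$ folds. Each application of $\Phi$ takes $O(\nu+q)$. ∎

*Proof of Theorem 4(ii).* Put $\beta=\log_2(K/r)$. If $\beta>\sqrt K$, then $(K\beta)^{2/3}>K$. The bound follows from Theorem 3(i), since $F$ is nonincreasing in $r$ and targets with at most one boundary need no folds.

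Otherwise, let $m$ be the largest power of two not exceeding $(K\beta)^{1/3}$, so that $m^2\le K$. Rescale the input to $[0,1/2]$. Divide it into $m^2$ blocks, each with at most $\lceil K/m^2\rceil$ interior boundaries, and put $R=\lceil K/m^2\rceil+2\le4K/m^2$. Allowing empty cells, each block has a partition $x_0\le\dots\le x_R$ with label $(-1)^k$ on $(x_{k-1},x_k)$.

Choose ratios $\lambda_R=\eta/2,\lambda_{R-1},\dots,\lambda_0$ backward using Lemma 6. Discard measure at most $\eta$ at the right end of each block, leaving disjoint compact intervals. With cursors at the left endpoints, Lemma 4 creates a configuration of ratio $\lambda_0$ using $O(m^2)$ folds.

Apply Lemma 6 for $k=1,\dots,R$, with label $(-1)^k$ and requested advance $x_k-x_{k-1}$ in each block. After phase $k$, the cursor lies in $(x_k,x_k+4k\eta]$. Every retained point is therefore eventually finished, and each phase mislabels measure at most $4R\eta$ per block. Accounting for the input rescaling, the probability of being discarded or mislabeled is at most

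$$2m^2(\eta+3R\eta+4R^2\eta)\le16m^2R^2\eta\le256K^2\eta.$$

Take $q=\lceil\log_2(256K^2/r)\rceil=O(\beta)$, making this at most $r$. A final affine map sends $J_+$ above $1$ and $J_-$ below $-1$, so the noise causes no further errors. The number of folds is

$$O(m^2+Rm\beta)=O(m^2+K\beta/m)=O\big((K\beta)^{2/3}\big).\qquad∎$$

## D RELATION TO PRIOR WORK

**Cost under noisy readout.** The readout model, the binary catalog, and the fold-then-amplify construction come from Anonymous (2027). So does the pairing of points across a boundary used in Sections A.1 and B.2. That paper's joint certificate takes the maximum of a piece bound and a slope bound. On regular targets, Theorem 1 replaces it with an attained product. The interval inequality for unimodal noise is the one-dimensional case of Anderson (1955).

**Oscillation and depth.** Zigzag composition and multiplicative piece counting follow Telgarsky (2015), who bounds the error of a $t$-piece score on $n$ alternating points below by $(n-4t)/(3n)$. Chatziafratis et al. (2020) combine oscillation with Lipschitz bounds to obtain $L^1$ separations. For scalar chains, counting oscillations gives only logarithmic depth bounds.

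**Width-one constructions.** Cai (2023) combines monotone maps with a nonmonotone activation to obtain approximation at width one, and Lemma 4 uses the same principle. Lemma 2 is known; see Rochau et al. (2024). The reflections in Section B resemble the end folds of Arkin et al. (2004). The algebraic-dependence argument in Section B.3 follows the method used for polynomial evaluation since Motzkin (1955).

**Capacity and compression.** The general bound of Goldberg and Jerrum (1995) allows VC dimension $O(N^2)$ for $N$ folds, which leads only to exponent $1/2$. Wider networks reach quadratic capacity by storing many digits in one weight (Bartlett et al., 1998; Yarotsky, 2018). The recursion for $e_{ij}$ borrows that storage idea. Describing pieces by the orbits of their endpoints goes back to Hofbauer (1979), and the absence of repeated windows is a standard obstruction to dictionary compression (Kempa and Prezza, 2018). To our knowledge, the forest-and-age argument, the parallel cutting construction, and the resulting exponent $2/3$ are new.

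## E DISCUSSION AND LIMITATIONS

The cost results concern scalar chains and uniform inputs. For nonuniform noise, Theorem 2 may leave a gap when every minimizer uses fewer than $K$ pieces. The risk threshold in Theorem 3 depends on the target. Some dependence is unavoidable, because a target very close to $y_K$ can use the regular construction at moderate risk.

Theorem 4 determines the number of folds only up to logarithmic factors, and the constant $1/160$ has not been optimized. Its lower bound applies directly to total cost. Its construction, however, uses widely separated scales and hence many gains. For fixed positive $a$ and $b$, the worst-case total cost of irregular targets at fixed risk in the bounded-gain catalog is not determined here.
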